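\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\Zq}{\mathbb{Z}_q}

\begin{document}

\title{A Short Proof for Coded Caching with\\ Low Subpacketization Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching lowers the traffic on a shared link, at the price of cutting each file into many subfiles. Tang and Ramamoorthy, and independently Yan, Cheng, Tang and Chen, showed that for integers $q,k\ge 2$, a system of $qk$ users who each cache a fraction $1/q$ of the library can be served at rate $q-1$ with $q^{k-1}$ equal subfiles per file. We prove this theorem in a few lines, with no auxiliary lemma, from the fact that a parity check determines one erased coordinate. The scheme is the known one, and our contribution is its shorter verification. We also give elementary two-sided bounds on the exponential saving in subpacketization over the scheme of Maddah-Ali and Niesen.
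\end{abstract}

\section{Introduction}

A content provider can relieve its network at busy times by storing data near its users in advance. Maddah-Ali and Niesen \cite{MN} found that such storage has a second use. If the server broadcasts a sum of subfiles, then every user who holds all summands but one learns the remaining one. A single transmission can therefore serve many different requests.

For a fixed cache fraction, the number of subfiles per file in \cite{MN}, called the subpacketization level, is exponential in the number of users. Tang and Ramamoorthy \cite{TR} used resolvable designs to reduce it by an exponential factor at almost no cost in rate, when there are $qk$ users and the cache fraction is $1/q$. Yan et al.\ \cite{Yan} had independently obtained the same parameters through placement delivery arrays (PDAs).

This construction has since been extended in several directions. Linear block codes were used in \cite{TR2}, hypergraphs in \cite{SZG}, orthogonal arrays in \cite{CWZW,Wu}, and Cartesian products of arrays in \cite{WCWC}. The simplest earlier proof that we know of is the case $t=1$ of the framework of Cheng, Wang, Zhong and Wang \cite{CWZW}.

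Here we give a direct proof of the main result of \cite{TR}. It combines two known operations on words. Recomputing one coordinate from a parity check, as in \cite{Yan,TR}, tells the server what to send. Overwriting one coordinate, as in \cite{Yan,CWZW}, tells a user which signal to read. The first operation undoes the second, and this is enough to prove that every user decodes.

\subsection{Main contributions}
\begin{itemize}
\item We prove the theorem of \cite{TR} for all integers $q,k\ge2$. The proof needs no design or array, no separate case for the parity coordinate, no count of the signals useful to a user, and no collision or distinctness argument.
\item We derive the comparison with \cite{MN} from the binomial theorem, with bounds valid for all $q,k\ge 2$. This also corrects a constant in the memory-sharing comparison of \cite{TR}.
\end{itemize}

Section \ref{sec:model} fixes the model, and Section \ref{sec:scheme} contains the theorem with its complete proof. Section \ref{sec:comp} compares the scheme and the proof with earlier ones, and Section \ref{sec:concl} closes the paper.

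\section{Problem Formulation and Preliminaries}
\label{sec:model}

A server holds files $W_1,\dots,W_N$ of $F$ bits each and broadcasts without error to $K$ users. We write $[n]=\{1,\dots,n\}$, $\Zq$ for the integers modulo $q$, and $\oplus$ for bitwise XOR.

\begin{definition}
A scheme with uncoded placement, memory $M$, rate $R$ and subpacketization level $F_s$ has the following parts.
\begin{itemize}
\item \emph{Placement.} Each file is cut into $F_s$ subfiles of equal size. Before any request is known, each user stores subfiles of total size at most $MF$ bits.
\item \emph{Delivery.} Each user $u$ announces a request $d(u)\in[N]$. The server then broadcasts at most $RF$ bits.
\item \emph{Decoding.} For all file contents and all requests, each user $u$ recovers $W_{d(u)}$ exactly from its cache, the requests and the broadcast.
\end{itemize}
\end{definition}

As in \cite{MN,TR}, equal splitting presupposes that $F_s$ divides $F$. Requests may coincide, and no relation between $N$ and $K$ is needed.

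\section{A Low Subpacketization Level Scheme}
\label{sec:scheme}

\subsection{Labels for the subfiles}

We label subfiles by the words of the single parity check code
\[
\calC=\{x\in\Zq^k : x_1+\dots+x_k=0\}.
\]
For $y\in\Zq^k$ and $j\in[k]$, let $y^{(j)}$ be $y$ with its $j$-th coordinate replaced by $-\sum_{l\ne j}y_l$. Thus
\begin{equation}
\label{eq:fill}
\begin{gathered}
y^{(j)}\text{ is the unique codeword}\\
\text{that agrees with $y$ outside position $j$.}
\end{gathered}
\end{equation}

\begin{example}
\label{eg:code}
For $q=2$ and $k=3$ we have $\calC=\{000,011,101,110\}$. The word $y=010$ gives $y^{(1)}=110$, $y^{(2)}=000$ and $y^{(3)}=011$.
\end{example}

\subsection{Usage in a coded caching scenario}

\begin{example}
Continue Example \ref{eg:code} with six users $(i,a)$, where $i\in[3]$ and $a\in\{0,1\}$. User $(i,a)$ stores the subfiles whose label has $a$ in position $i$. Let users $(1,a)$, $(2,a)$ and $(3,a)$ request the files $A^a$, $B^a$ and $D^a$. The server sends one signal for each word outside $\calC$:
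\begin{align*}
X_{100}&=A^1_{000}\oplus B^0_{110}\oplus D^0_{101},\\
X_{010}&=A^0_{110}\oplus B^1_{000}\oplus D^0_{011},\\
X_{001}&=A^0_{101}\oplus B^0_{011}\oplus D^1_{000},\\
X_{111}&=A^1_{011}\oplus B^1_{101}\oplus D^1_{110}.
\end{align*}
To obtain $A^0_{110}$, user $(1,0)$ overwrites the first coordinate of $110$ with $0$ and reads $X_{010}$. The other two labels in that signal begin with $0$, so the user can cancel those terms.
\end{example}

The general case is no harder.

\begin{theorem}[\cite{TR,Yan}]
\label{thm:main}
Let $q,k\ge2$ be integers, let $K=qk$ and $M/N=1/q$, and let $q^{k-1}$ divide $F$. There is a scheme with uncoded placement, subpacketization level $q^{k-1}$ and rate $q-1$.
\end{theorem}

\begin{proof}
\emph{Placement.} Name the users $(i,a)\in[k]\times\Zq$, and cut each file $W_n$ into subfiles $W_{n,x}$, $x\in\calC$. User $(i,a)$ stores all $W_{n,x}$ with $x_i=a$. Any $k-1$ coordinates of a codeword can be chosen freely and determine the remaining one, so the user stores $q^{k-2}$ of the $q^{k-1}$ subfiles of each file.

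\emph{Delivery.} For each $y\in\Zq^k\setminus\calC$, send
\begin{equation}
\label{eq:signal}
X_y=\bigoplus_{j=1}^{k}W_{d(j,y_j),\,y^{(j)}}.
\end{equation}
The rate is $(q^k-q^{k-1})/q^{k-1}=q-1$.

\emph{Decoding.} Suppose that user $(i,a)$ lacks $W_{d(i,a),x}$, so that $x_i\neq a$. Let $y$ be $x$ with its $i$-th coordinate overwritten by $a$. By \eqref{eq:fill}, $y^{(i)}=x\ne y$. Hence $y\notin\calC$, the signal $X_y$ was sent, and its $i$-th term is $W_{d(i,a),x}$. For $j\ne i$, the label $y^{(j)}$ still has $a$ in position $i$. The user therefore holds all the other terms and cancels them.
\end{proof}

\begin{remark}
The proof verifies the delivery algorithm of \cite{TR} itself. Negating the last coordinate turns the code used there into $\calC$, and its blocks into the sets $B_{i,a}=\{x\in\calC:x_i=a\}$. The blocks $B_{1,y_1},\dots,B_{k,y_k}$ have empty intersection exactly when $y\notin\calC$, and all but the $j$-th meet in the single point $y^{(j)}$. So the signals \eqref{eq:signal} are those of \cite{TR}.
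\end{remark}

\section{Comparison with Existing Schemes and Proofs}
\label{sec:comp}

\subsection{Rate and subpacketization level}

Let $R^*=q-1$ and $F^*=q^{k-1}$. For the same $K$ and $M/N$, with $N\ge K$, the scheme of \cite{MN} has
\[
R^{MN}=\frac{k(q-1)}{k+1},\qquad F^{MN}=\binom{K}{k}.
\]
Hence $R^{MN}/R^*=k/(k+1)$, which tends to $1$ as $k$ grows. Dividing the bounds of Lemma \ref{lem:binom} (see the Appendix) by $q^{k-1}$ gives
\[
\frac{q}{K+1}\Big(\frac{q}{q-1}\Big)^{K-k}
\le\frac{F^{MN}}{F^*}\le
q\Big(\frac{q}{q-1}\Big)^{K-k}.
\]
For fixed $q$, this yields the exponential saving stated in \cite[Lemma 2]{TR}:
\[
\lim_{k\to\infty}\frac1{K}\log_2\frac{F^{MN}}{F^*}
=\Big(1-\frac1q\Big)\log_2\frac{q}{q-1}.
\]

For $q=2$, Tang and Ramamoorthy also consider a memory-sharing scheme with $F^{MS}=2\binom{2k}{t}$ subfiles, where $t=(2k-2)/3$. Take $k\equiv1\pmod 3$ and $k\ge4$, so that $t$ is a positive integer and $2k=3t+2$. Then
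\[
\binom{2k}{t}\Big/\binom{3t}{t}
=\frac{(3t+1)(3t+2)}{(2t+1)(2t+2)}\in[1,9/4].
\]
By Lemma \ref{lem:binom}, $\binom{3t}{t}$ is within a factor $3t+1$ of $(27/4)^t$. Along these values of $k$, therefore,
\[
\lim_{k\to\infty}\frac1k\log_2\frac{F^{MS}}{F^*}
=\frac23\log_2\frac{27}{4}-1\approx0.837.
\]
The value $2.8$ printed in \cite[Lemma 3]{TR} cannot hold, since $F^{MS}/F^*\le 2\cdot4^k/2^{k-1}=2^{k+2}$. The conclusion that the saving is exponential is unaffected.

\subsection{Earlier proofs}

The proof in \cite{TR} first shows that the design is resolvable and that $k-1$ blocks from distinct parallel classes meet in one point. Both steps treat the parity coordinate separately. It then counts the signals in which a user takes part, shows by contradiction that they carry distinct subfiles, and matches this count with the number of missing subfiles. In the proof above, the symmetric form of $\calC$ reduces the first two steps to \eqref{eq:fill}. Naming the signal that carries a given subfile replaces the other three.

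Yan et al.\ show that a PDA yields a scheme, restate the PDA condition through intersections of placement sets, and verify it for an array defined in two cases \cite[Theorem 1, Lemma 3, Theorem 4]{Yan}. In other coordinates, their equation (25) is our map $y\mapsto y^{(j)}$, and their equations (26)--(27) are the overwriting step. The hypergraph argument of \cite[Section V]{SZG} checks linearity and $(6,3)$-freeness. As stated, it uses $q^k$ subfiles for $qk$ users.

The closest argument is that of \cite{CWZW}. There, each pair of a user and a missing subfile receives a label, namely the overwritten word together with an occurrence counter (Construction 1). A signal is the sum over all pairs with a common label. One must then examine two pairs that share a label (Proposition 1), determine the parameters of the array, including the number of labels that occur (Theorem 6), and convert the array into a scheme (Theorem 1).

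We use the overwriting rule only at the decoder. Formula \eqref{eq:signal} already lists the terms of each signal, so there are no collisions to examine and no counter. The signals are indexed by $\Zq^k\setminus\calC$ by definition, so their number is a subtraction. The resulting signals are the same as those of \cite{CWZW} for $t=1$. Our gain over that paper is the removal of these verification steps, and we claim no new combinatorial structure. Its framework also covers families of schemes that we do not treat.

Two further antecedents deserve mention. Labels with a constant coordinate sum appear in \cite{Wu} as proper orthogonal arrays. For $q=2$, the pairs $\{x,y\}$ in our decoding step, grouped by user, form the known partition of the edges of the hypercube into $2k$ induced matchings; see \cite[Proposition 3.1]{FHS}.

\section{Conclusions and Future Work}
\label{sec:concl}

For $qk$ users and cache fraction $1/q$, with $q,k\ge2$, rate $q-1$ at subpacketization level $q^{k-1}$ follows from one observation. Overwriting a coordinate of a codeword and then recomputing it restores the codeword, while recomputing any other coordinate keeps the symbol that was written.

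The schemes of \cite{TR2} use codes with more parity checks to lower the subpacketization level further, at a higher rate. It would be useful to have equally brief proofs for those schemes and for the more flexible cache sizes of \cite{Wu}.

\appendix

The following standard estimate is used only in Section \ref{sec:comp}.

\begin{lemma}
\label{lem:binom}
For integers $q\ge2$ and $k\ge1$, with $K=qk$,
\[
\frac{1}{K+1}\cdot\frac{q^K}{(q-1)^{K-k}}
\le\binom Kk\le\frac{q^K}{(q-1)^{K-k}}.
\]
\end{lemma}

\begin{proof}
The $K+1$ positive numbers $T_j=\binom Kj(q-1)^{K-j}$, $0\le j\le K$, sum to $q^K$. For $j\ge1$, the ratio
\[
\frac{T_j}{T_{j-1}}=\frac{K-j+1}{j(q-1)}
\]
is at least $1$ exactly when $jq\le K+1$, that is, when $j\le k$. So $T_k$ is the largest of these numbers, and $q^K/(K+1)\le T_k\le q^K$.
\end{proof}

\end{document}
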